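\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QS}{Q^\sigma_{1,L}}
\newcommand{\ES}{E^\sigma_{1,L}}
\newcommand{\NS}{N^\sigma_{1,L}}
\DeclareMathOperator{\rms}{rms}

\title{Sparse Tensor Product Quadrature with a Linking Function:\\
A Short Proof and a Correction of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective functions of Generalized Method of Moments (GMM) and Maximum Likelihood (ML) estimators often consist of two integrals separated by a nonlinear linking function. Gilch, Griebel and Oettershagen stated an error bound for the sparse tensor product quadrature of such integrals when the linking function is H\"older continuous.

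We derive this bound, with the same logarithmic factors, from a composition estimate, a finite identity and one geometric sum. For an outer Monte Carlo rule we need only the original hypotheses. For deterministic outer rules the original statement is false, so it cannot be proved at full strength. For such rules on $H^{r}_{\mathrm{mix}}([0,1]^d)$ we prove the bound when the derivatives of the linking function up to order $rd$ are H\"older continuous. An explicit counterexample shows that neither this order nor the H\"older exponent can be lowered.
\end{abstract}

\section{Introduction}

In many econometric models an unobserved variable has to be integrated out before the moment function or the likelihood can be evaluated. Averaging over the data then leads to an expression
\begin{equation}\label{nested}
\int_{\Omega_1}F\Big(z,\int_{\Omega_2}\varphi(z,u)\,d\mu(u)\Big)\,d\nu(z),
\end{equation}
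where the linking function $F$ is determined by the estimator. For ML estimation it is the logarithm. Running an accurate inner quadrature at every outer node multiplies the two costs. Sparse tensor product (STP) quadrature avoids this by pairing fine levels of one rule with coarse levels of the other.

The construction goes back to Smolyak \cite{Smo}, and its anisotropic two-factor form was analysed by Griebel and Harbrecht \cite{GH}. With random outer nodes it is a form of the Multilevel Monte Carlo method of Heinrich \cite{Hei} and Giles \cite{Gil}, see Harbrecht, Peters and Siebenmorgen \cite{HPS}. Tempone and Wolfers \cite{TW} gave an abstract analysis in which the decay of mixed differences is a hypothesis. Kaarnioja and Schillings \cite{KS} and Bartuska et al.\ \cite{BCEKT} studied related methods for nested integrals in experimental design.

Gilch, Griebel and Oettershagen \cite{GGO} applied STP quadrature to \eqref{nested}. Their main result is the error bound \cite[Theorem 3.5]{GGO}.\footnote{All statements about \cite{GGO}, and all numbering, refer to the arXiv version.} For outer and inner rules of orders $s_1$ and $s_2$ and an $\alpha$-H\"older linking function, it yields the order $\min\{s_1,\alpha s_2\}$ in the total number of nodes. Their argument expands the integral into an infinite double series, splits the omitted indices into two regions, bounds the tails by polylogarithms and distinguishes three cases.

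We give a shorter argument, in which the error is a finite sum dominated by a geometric progression. The same progression counts the nodes. The statement itself, however, needs a correction. In \cite{GGO} the norm of a functional on a Sobolev space is multiplied by the \emph{pointwise} size of its argument, where the Sobolev norm is required. This gap cannot be closed in general, and our results are as follows.
\begin{itemize}
\item For an outer Monte Carlo (MC) rule, which is the case of estimation from observed data, we prove the bound under the hypotheses of \cite{GGO}.
\item For deterministic outer rules, those hypotheses do not imply the bound. It already fails for two one-dimensional Quasi Monte Carlo (QMC) rules, an affine $\varphi$ and a compactly supported $F\in C^1(\R)$.
\item For deterministic outer rules on the unit cube, we prove the bound under a H\"older condition on derivatives of $F$, which is sharp in the second argument of $F$. If such a rule is combined with an inner MC rule, we also assume a moment condition on $\varphi$.
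\end{itemize}

The tools are classical. Grouping the rule by outer differences is the representation used by Griebel, Harbrecht and Multerer \cite{GHM}, and finite error recursions of this kind occur in Wasilkowski and Wo\'zniakowski \cite{WW}. The need for convergence in the norm of the outer space is explicit in \cite{GHM} and \cite[Example 1]{TW}. Our composition estimate combines the chain rule, as used by Basu and Owen \cite{BO}, with a product inequality of the type behind the algebra property of mixed Sobolev spaces, see Nguyen and Sickel \cite{NgS}. We prove what we use. Our contribution is the resulting short proof for nonlinear $F$ and every anisotropy, together with the sharp smoothness threshold.

Section \ref{sec:setup} fixes the function spaces. Section \ref{sec:stp} proves the bounds on size and error. Section \ref{sec:counter} contains the counterexample, and Section \ref{sec:end} concludes.

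\section{Setup}\label{sec:setup}

Let $\nu$ and $\mu$ be probability measures on $\Omega_1\subset\R^{d_1}$ and $\Omega_2\subset\R^{d_2}$, with integrals $\I_1$ and $\I_2$. The model parameter is fixed and suppressed, and $F$ and $\varphi$ are measurable. With
\[
g(z):=\I_2\varphi(z,\cdot),\qquad f(z):=F(z,g(z)),
\]
the quantity \eqref{nested} equals $\I_1f$.

The outer space $\HH_1=H^{r_1}_{\mathrm{mix}}$ has norm $\|\cdot\|$. For an outer MC rule, $r_1=0$ and $\HH_1=L^2(\nu)$ on an arbitrary domain. For a deterministic outer rule, $r_1\ge1$ is an integer, $\Omega_1=[0,1]^{d_1}$ and
\[
\|v\|^2=\sum_{\lambda\in\{0,\dots,r_1\}^{d_1}}\int_{\Omega_1}|\partial^\lambda v|^2\,dz .
\]
The inner space $\HH_2$ is $L^2(\mu)$ for an inner MC rule. Otherwise it is any separable Hilbert space on which $\I_2$ and point evaluations are bounded, for instance $H^{r_2}_{\mathrm{mix}}([0,1]^{d_2})$ with $r_2\geq1$. We keep the standing assumption of \cite[Section 2]{GGO},
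\begin{equation}\label{tensor}
\varphi\in\HH_1\otimes\HH_2 .
\end{equation}
For comparison, the further hypotheses of \cite[Theorem 3.5]{GGO} are
\begin{equation}\label{orig}
\begin{gathered}
F\in H^{r_1}_{\mathrm{mix}}(\Omega_1\times\R),\qquad g\in\HH_1,\qquad \sup_z\|\varphi(z,\cdot)\|_{\HH_2}<\infty,\\
|F(z,t)-F(z,t')|\le C|t-t'|^\alpha ,
\end{gathered}
\end{equation}
where $0<\alpha\le1$. As in the proofs there, $C$ does not depend on $z$.

Set $m:=\max\{1,r_1d_1\}$. If the inner rule is an MC rule, we require
\begin{equation}\label{moment}
\int_{\Omega_2}\|\varphi(\cdot,u)\|^{2m}\,d\mu(u)<\infty .
\end{equation}
For $m=1$, and so for every outer MC rule, this is just \eqref{tensor}.

\section{Sparse Tensor Product Quadrature}\label{sec:stp}

Write $\rms X:=(\E|X|^2)^{1/2}$, which is $|X|$ for deterministic $X$. Constants in $\lesssim$ and $\asymp$ are independent of all levels, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

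For $i=1,2$ and $l\ge1$, let $Q^i_l$ be a quadrature rule on $\Omega_i$ with $N_{i,l}\asymp2^ll^{q_i}$ nodes. Put $Q^i_0:=0$. We assume that, for $v\in\HH_i$ and $l\ge0$,
\begin{equation}\label{rate}
\rms(\I_iv-Q^i_lv)\lesssim\varepsilon_{i,l}\|v\|_{\HH_i},\qquad
\varepsilon_{i,l}:=(l+1)^{\tilde t_i}2^{-s_il},
\end{equation}
with $s_i>0$ and $q_i,\tilde t_i\ge0$. This is the bound $N_{i,l}^{-s_i}(\log N_{i,l})^{t_i}$ of \cite{GGO}, with $\tilde t_i=t_i-s_iq_i$. The inequality $\tilde t_i\ge0$ holds for all rates quoted there and is used there implicitly. MC rules have $s_i=1/2$ and $q_i=\tilde t_i=0$. Random outer nodes are independent of the inner nodes, but different levels of one rule may share their samples.

Define
\[
g_k(z):=Q^2_k\varphi(z,\cdot),\qquad f_k:=F(\cdot,g_k)\quad(k\ge1),\qquad f_0:=0,
\]
and $\Delta_j:=Q^1_j-Q^1_{j-1}$. For $\sigma>0$ and $L\ge\sigma+1/\sigma$, the STP rule and its error are
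\[
\QS:=\sum_{\substack{j,k\ge1\\ \sigma j+k/\sigma\le L}}\Delta_j(f_k-f_{k-1}),
\qquad \ES:=\rms\big(\I_1f-\QS\big).
\]
Its size $\NS$ is the sum of $N_{1,j}N_{2,k}$ over the same indices. The sum over $k$ telescopes, so that
\begin{equation}\label{rule}
\QS=\sum_{j=1}^{J}\Delta_jf_{k(j)},\qquad J:=\lfloor L/\sigma\rfloor,\qquad k(j):=\lfloor\sigma(L-\sigma j)\rfloor .
\end{equation}
Both size and error are governed by the following bound, valid for all real $a,b$:
\begin{equation}\label{geo}
\sum_{j=1}^J2^{-a\sigma j-b(L-\sigma j)}\lesssim L^{[a=b]}\,2^{-L\min\{a,b\}} .
\end{equation}
Indeed, each term is at most $2^{-L\min\{a,b\}}$, and the terms form a geometric progression with ratio $2^{\sigma(b-a)}$.

\begin{theorem}[Size of the sparse rule, cf.\ {\cite[Theorem 3.1]{GGO}}]\label{size}
We have
\[
2^{\sigma L}\lesssim\NS\lesssim L^{q_1+q_2+[\sigma=1]}\,2^{L\max\{\sigma,1/\sigma\}} .
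\]
\end{theorem}

\begin{proof}
The index $(1,k(1))$ gives the lower bound. For the upper bound, note that $\NS\lesssim L^{q_1+q_2}\sum_{j\le J}2^{j+k(j)}$ and use \eqref{geo} with $a=-1/\sigma$ and $b=-\sigma$.
\end{proof}

For the error, $f_k$ has to approach $f$ in the norm of $\HH_1$. The H\"older condition must therefore cover the derivatives of $F$ that enter this norm.

\begin{definition}[Admissible linking function]\label{adm}
Let $0<\alpha\le1$. We call $F$ \emph{$\alpha$-admissible} if every
\[
G=\partial_z^\eta\partial_t^nF,\qquad \eta\in\{0,\dots,r_1\}^{d_1},\quad n\ge0,\quad |\eta|_1+n\le r_1d_1,
\]
satisfies $|G(z,t)-G(z,t')|\le C|t-t'|^\alpha$ for all $z,t,t'$. For $r_1\ge1$, these derivatives are required to exist in any order, to be continuous, and to be bounded when $n\ge1$. For $r_1=0$, we require $F(\cdot,t_0)\in L^2(\nu)$ for some $t_0$.
\end{definition}

For $r_1=0$ only $G=F$ occurs, and \eqref{orig} implies admissibility because Fubini's theorem provides $t_0$.

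\begin{lemma}[Composition]\label{comp}
Let $F$ be $\alpha$-admissible, $v,w\in\HH_1$ and $\delta:=\|v-w\|$. Then $F(\cdot,v)\in\HH_1$ and, with a constant independent of $v$ and $w$,
\begin{equation}\label{compeq}
\|F(\cdot,v)-F(\cdot,w)\|\lesssim(1+\|w\|)^m(\delta^\alpha+\delta^m).
\end{equation}
\end{lemma}

\begin{proof}
For $r_1=0$, Jensen's inequality bounds the left side by $C\delta^\alpha$. The choice $w=t_0$ shows that $F(\cdot,v)\in\HH_1$.

Let $r_1\ge1$. We first show that, for smooth $v_1,\dots,v_n$,
\begin{equation}\label{prod}
\Big\|\prod_{i=1}^n\partial^{\lambda^i}v_i\Big\|_{L^2}\lesssim\prod_{i=1}^n\|v_i\|
\qquad\text{if }\lambda^1+\dots+\lambda^n\le(r_1,\dots,r_1).
\end{equation}
Assign each coordinate to one factor with the most derivatives in that coordinate. Every other factor has at most $r_1-1$ derivatives in it. Bound each factor by its supremum over the coordinates not assigned to it. These suprema depend on disjoint sets of variables, so the $L^2$ norm of their product factorises. Applying $\sup|\psi|^2\le2\int_0^1(|\psi|^2+|\psi'|^2)$ in each unassigned coordinate gives \eqref{prod}.

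Now let $v,w$ be smooth and $\lambda\in\{0,\dots,r_1\}^{d_1}$. By the chain rule, $\partial^\lambda[F(\cdot,v)]$ is a fixed finite sum of terms $G(\cdot,v)P(v)$, where
\[
G=\partial_z^\eta\partial_t^nF,\qquad P(v)=\prod_{i=1}^n\partial^{\lambda^i}v,\qquad
\lambda^i\ne0,\qquad \eta+\sum_i\lambda^i=\lambda .
\]
In particular $|\eta|_1+n\le m$. The difference of the corresponding terms for $v$ and $w$ is
\[
\big(G(\cdot,v)-G(\cdot,w)\big)P(w)+G(\cdot,v)\big(P(v)-P(w)\big).
\]
The one-dimensional inequality above also gives $\|v-w\|_\infty\lesssim\delta$. Hence the first summand has $L^2$ norm $\lesssim\delta^\alpha\|w\|^n$. The second vanishes for $n=0$. For $n\ge1$, insert $v=w+(v-w)$ into $P$ and use \eqref{prod} and the boundedness of $G$ to obtain the bound $\sum_{i=1}^n\delta^i\|w\|^{n-i}$, up to a constant. Since $\delta^i\le\delta^\alpha+\delta^m$, this proves \eqref{compeq} for smooth functions.

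Finally, any $v\in\HH_1$ is a limit of smooth functions. By \eqref{compeq} their compositions with $F$ form a Cauchy sequence in $\HH_1$, and they converge uniformly to $F(\cdot,v)$. Both claims thus extend to $\HH_1$.
\end{proof}

\begin{lemma}[Inner error]\label{inner}
If $F$ is $\alpha$-admissible, then $f\in\HH_1$ and $\rms\|f-f_k\|\lesssim\varepsilon_{2,k}^\alpha$ for all $k\ge0$.
\end{lemma}

\begin{proof}
By \eqref{tensor} we have $g\in\HH_1$. Hence $f\in\HH_1$, which also settles $k=0$. For $k\ge1$, by Lemma \ref{comp}, Jensen's inequality and the boundedness of $\varepsilon_{2,k}$, it suffices to show
\[
\E\|g-g_k\|^{2m}\lesssim\varepsilon_{2,k}^{2m}.
\]
For a deterministic inner rule this follows from $g-g_k=(\mathrm{Id}\otimes(\I_2-Q_k^2))\varphi$ and \eqref{rate}.

For an MC rule with $N$ samples, $g_k-g=N^{-1}\sum_nX_n$ with independent centred $X_n=\varphi(\cdot,u_n)-g$. Expand $\|\sum_nX_n\|^{2m}$ into products of $m$ inner products. A product in which some index occurs exactly once has mean zero. The remaining $O(N^m)$ products have bounded means by \eqref{moment} and H\"older's inequality. This gives $\E\|g-g_k\|^{2m}\lesssim N^{-m}\asymp\varepsilon_{2,k}^{2m}$.
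\end{proof}

\begin{theorem}[Error of the sparse rule]\label{main}
In the setting of Section \ref{sec:setup}, let the rules satisfy \eqref{rate} and let $F$ be $\alpha$-admissible. Then, for every $\sigma>0$,
\begin{equation}\label{bound}
\ES\lesssim L^{\tilde t_1+\alpha\tilde t_2+[s_1/\sigma=\alpha s_2\sigma]}\;2^{-L\min\{s_1/\sigma,\ \alpha s_2\sigma\}} .
\end{equation}
In particular, for an outer MC rule, \eqref{bound} holds under \eqref{tensor} and \eqref{orig}.
\end{theorem}

\begin{proof}
Since $\sum_{j\le J}\Delta_j=Q^1_J$, formula \eqref{rule} gives
\[
\I_1f-\QS=(\I_1-Q^1_J)f+\sum_{j=1}^J\Delta_j\big(f-f_{k(j)}\big).
\]
By \eqref{rate}, $\rms(\Delta_jv)\lesssim\varepsilon_{1,j}\|v\|$ for fixed $v\in\HH_1$. Apply this conditionally on the inner nodes and use Lemma \ref{inner}. With $a=s_1/\sigma$ and $b=\alpha s_2\sigma$, we get
\[
\ES\lesssim\varepsilon_{1,J}+\sum_{j=1}^J\varepsilon_{1,j}\,\varepsilon_{2,k(j)}^\alpha
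\lesssim L^{\tilde t_1+\alpha\tilde t_2}\Big(2^{-aL}+\sum_{j=1}^J2^{-a\sigma j-b(L-\sigma j)}\Big).
\]
Now apply \eqref{geo}.
\end{proof}

As $\sigma$ is fixed, \eqref{bound} is exactly the conclusion of \cite[Theorem 3.5]{GGO}, in both of its cases. The consequences drawn there for the sparse rule follow directly.

\begin{corollary}[Error versus size, and optimal $\sigma$]
Under the hypotheses of Theorem \ref{main}, let $\tau$ be the exponent of $L$ in \eqref{bound} and put
\[
\gamma:=\frac{\min\{s_1/\sigma,\alpha s_2\sigma\}}{\max\{\sigma,1/\sigma\}} .
\]
Then, with $N=\NS$ and for large $L$,
\[
\ES\lesssim N^{-\gamma}(\log N)^{\tau+\gamma(q_1+q_2+[\sigma=1])}.
\]
The largest value of $\gamma$ is $\min\{s_1,\alpha s_2\}$. It is attained for all $\sigma^2$ in the closed interval between $1$ and $s_1/(\alpha s_2)$.
\end{corollary}

\begin{proof}
Theorem \ref{size} gives $L\lesssim\log N$ and $2^{-L\max\{\sigma,1/\sigma\}}\lesssim L^{q_1+q_2+[\sigma=1]}/N$. Insert both into \eqref{bound}. The last claim follows since $\gamma=\min\{s_1,\alpha s_2\sigma^2\}$ for $\sigma\le1$ and $\gamma=\min\{s_1/\sigma^2,\alpha s_2\}$ for $\sigma\ge1$.
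\end{proof}

\begin{remark}[Comparison with the full rule]
The full tensor product rule is $Q^1_Jf_K$ with $K=\lfloor\sigma L\rfloor$. Its error equals $(\I_1-Q^1_J)f+Q^1_J(f-f_K)$, whose root mean square is $\lesssim\varepsilon_{1,J}+\varepsilon_{2,K}^\alpha$ by Lemma \ref{inner}. It has $\asymp L^{q_1+q_2}2^{L(\sigma+1/\sigma)}$ nodes. For $\sigma^2=s_1/(\alpha s_2)$ this gives the order $\alpha s_1s_2/(s_1+\alpha s_2)$, which the sparse rule doubles when $s_1=\alpha s_2$.
\end{remark}

\section{A Counterexample for Deterministic Outer Rules}\label{sec:counter}

We now show that \eqref{orig} cannot replace admissibility when $r_1\ge1$. The linking function is a Weierstrass series. The inner error shifts its argument only slightly, but this changes a sufficiently high frequency by its full amplitude. We write $C^{m,\beta}$ for the functions with a $\beta$-H\"older continuous $m$-th derivative.

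\begin{theorem}[Lower bound]\label{lower}
Let $r,d\ge1$ be integers, $m=rd$ and $0<\beta<1$. Let $\nu$ and $\mu$ be uniform on $[0,1]^d$ and $[0,1]$. There exist
\begin{itemize}
\item an outer sparse grid rule with $r_1=s_1=r$ and $\tilde t_1=d-1$,
\item an inner QMC rule with $r_2=s_2=1$ and $\tilde t_2=0$,
\item an affine $\varphi$ and a compactly supported $F\in C^{m,\beta}(\R)$, independent of $z$,
\end{itemize}
such that, whenever $1+d\sigma^2>m+\beta$ and $L$ is large,
\begin{equation}\label{lowereq}
\ES\gtrsim2^{-(m+\beta)\sigma L/(1+d\sigma^2)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The rules.} Let $Q^2_kv:=2^{-k}\sum_{n=0}^{2^k-1}v(n2^{-k})$. Its nodes are the first $2^k$ van der Corput points, and its error on $H^1$ is $O(2^{-k})$.

Fix an odd integer $p\ge r$. Let $\omega_0,\dots,\omega_{p-1}$ be the weights of the interpolatory rule on $[0,1]$ with nodes $0,1/p,\dots,(p-1)/p$, and put
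\[
U_lv:=2^{-l}\sum_{n=0}^{2^l-1}\sum_{c=0}^{p-1}\omega_c\,v\big(2^{-l}(n+c/p)\big),\qquad l\ge0 .
\]
On each cell this rule is exact for degree $r-1$, so by Taylor's formula its error on $H^r$ is $O(2^{-rl})$. With $D_0:=U_0$ and $D_l:=U_l-U_{l-1}$, the outer rule is Smolyak's formula
\[
Q^1_j:=\sum_{l_1+\dots+l_d\le j}D_{l_1}\otimes\dots\otimes D_{l_d},\qquad j\ge1 .
\]
The grids are nested, and it has $\asymp2^jj^{d-1}$ nodes. Norms of functionals multiply under Hilbert tensor products. Its error on $H^r_{\mathrm{mix}}$ is therefore $\lesssim\sum_{n>j}n^{d-1}2^{-rn}\lesssim j^{d-1}2^{-rj}$.

\emph{The integrand.} With $\rho:=m+\beta$, set
\[
\varphi(z,u):=p(z_1+\dots+z_d)+\tfrac12-u,\qquad
F(t):=\chi(t)\sum_{h\ge1}2^{-\rho h}\sin(2\pi2^ht),
\]
where $\chi\in C_c^\infty(\R)$ equals $1$ on $[0,pd+1]$. Over a distance $y\le1$, the $m$-th derivative of the series changes by $\lesssim\sum_h2^{-\beta h}\min\{1,2^hy\}\lesssim y^\beta$. Thus $F\in C^{m,\beta}$. We have $g=p(z_1+\dots+z_d)$ and $g_k=g+2^{-k-1}$, so $\chi=1$ at all arguments that occur, and $\I_1f=0$.

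\emph{The value of the rule.} Let $e_h(x):=\exp(2\pi\mathrm{i}\,p2^hx)$. For $l\le h$ this function equals $1$ at every node of $U_l$, so $U_le_h=1$. For $l>h$ the sum over $n$ vanishes because $p$ is odd, so $U_le_h=0$. Hence
\[
D_le_h=[l=0]-[l=h+1].
\]
It follows that $\Delta_je_h^{\otimes d}$ equals $1$ for $j=1$, equals $(-1)^n\binom dn$ for $j=n(h+1)$ with $1\le n\le d$, and vanishes otherwise. For $k\ge1$,
\[
f_k=\sum_{h\ge1}2^{-\rho h}\operatorname{Im}\big(\exp(\mathrm{i}\pi2^{h-k})\,e_h^{\otimes d}\big),
\]
and so \eqref{rule} becomes
\begin{equation}\label{exact}
\QS=F\big(2^{-k(1)-1}\big)+\sum_{n=1}^d(-1)^n\binom dnS_n,\qquad
S_n:=\sum_{h\ge1}2^{-\rho h}\sin\big(\pi2^{h-k(nh+n)}\big).
\end{equation}
Here $k(j)=\lfloor\sigma(L-\sigma j)\rfloor$ for all $j$. Levels with $k(j)\le0$ contribute nothing to \eqref{rule}, and their sines in \eqref{exact} vanish as well.

\emph{The dominant term.} For an integer $x$, the number $\sin(\pi2^x)$ is zero if $x\ge0$ and lies in $[2\cdot2^x,\pi2^x]$ if $x<0$. In particular, all terms of $S_n$ are nonnegative. Put $c_n:=1+n\sigma^2$ and $h_n:=\sigma L/c_n$. The integer $x=h-k(nh+n)$ satisfies
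\[
c_n(h-h_n)<x<c_n(h-h_n+1).
\]
For $n=d$ and $h=\lfloor h_d\rfloor-1$ this gives $-2c_d<x<0$, and therefore
\[
S_d\gtrsim2^{-\rho h_d}.
\]
In any $S_n$ only indices $h<h_n$ contribute, each by $\lesssim2^{-\rho h+c_n(h-h_n)}$. This exponent is affine in $h$, so it is largest at $h=0$ or $h=h_n$. Hence
\[
S_n\lesssim L\big(2^{-\sigma L}+2^{-\rho h_n}\big).
\]
Moreover $|F(2^{-k(1)-1})|\lesssim2^{-\sigma L}$, since $F$ is Lipschitz and $F(0)=0$. As $\rho<c_d$ and $c_n<c_d$ for $n<d$, every term of \eqref{exact} other than $\pm S_d$ is $o(2^{-\rho h_d})$. This proves \eqref{lowereq}.
\end{proof}

\begin{corollary}[Sharpness]
For all integers $r_1,d_1\ge1$ and all $0<\beta<\alpha\le1$, the bound \eqref{bound} fails for some data that satisfy \eqref{tensor}, \eqref{orig} and \eqref{rate}, with a compactly supported $F\in C^{r_1d_1,\beta}(\R)$. For the same rules and the same $\varphi$, it holds for every compactly supported $F\in C^{r_1d_1,\alpha}(\R)$.
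\end{corollary}

\begin{proof}
The data of Theorem \ref{lower} satisfy \eqref{tensor} and \eqref{orig}, since $\varphi$ is affine and $F\in C^{r}$ has compact support. Take the balanced value $\sigma^2=r/\alpha$. Then $1+d\sigma^2\ge1+m>m+\beta$, and \eqref{lowereq} reads
\[
\ES\gtrsim2^{-\alpha\sigma L(m+\beta)/(m+\alpha)} .
\]
This contradicts the bound $L^d2^{-\alpha\sigma L}$ in \eqref{bound}. The second claim is a case of Theorem \ref{main}.
\end{proof}

The simplest instance is $r=d=p=\alpha=\sigma=1$, where both rules are the rectangle rule. Then \eqref{exact} reads, for integer $L$,
\[
Q^1_{1,L}=F(2^{-L})-\sum_{h\ge1}2^{-(1+\beta)h}\sin\big(\pi2^{2h+1-L}\big).
\]
The error is $\gtrsim2^{-(1+\beta)L/2}$, whereas \cite[Theorem 3.5]{GGO} asserts $O(L2^{-L})$. For small $\beta$, almost nothing is gained over the order $1/2$ of the full rule. By continuity of the exponents, the asserted bound also fails for unbalanced $\sigma$ close to $1$.

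\section{Concluding remarks}\label{sec:end}

The STP error bound rests on one fact: the approximate outer integrands converge in the norm in which the outer rule is accurate. For Monte Carlo sampling this is the $L^2$ norm, and H\"older continuity of $F$ suffices, as stated in \cite{GGO}. For $H^{r}_{\mathrm{mix}}([0,1]^d)$ the H\"older condition has to be imposed on derivatives up to order $rd$.

The correction does not exclude the linking functions $\log t$ and $\psi(z)/t-1$, with smooth $\psi$, that arise in \cite{GGO} for the Mixed Logit and Multinomial Probit models. If $g$ and all $g_k$ stay above a positive constant, these functions can be modified below that constant so that they become $1$-admissible. The regularity \eqref{tensor} of $\varphi$ must still be checked for each model.

We do not claim that the smoothness in $z$ in Definition \ref{adm} or the moment condition \eqref{moment} is minimal. Nor have we treated deterministic outer rules on unbounded domains or for fractional $r_1$. The proof of Theorem \ref{main} applies unchanged in those settings whenever the conclusion of Lemma \ref{inner} is available.

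\end{document}
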